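# A SHORT PROOF OF THE FUNCTIONAL LAWS OF THE ITERATED LOGARITHM FOR THE INCREMENTS OF EMPIRICAL AND QUANTILE PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deheuvels and Mason (1992) found the almost sure limit sets of the increment functions, over windows of length $a_n$, of the uniform empirical and quantile processes. We give a short, self-contained proof of their theorems. The Strassen-type law is proved when $\log(1/a_n)/\log\log n\to\infty$ and $na_n/\log n\to\infty$, with no monotonicity condition on $a_n$. The two nonstandard laws are proved when $na_n/\log n\to c\in(0,\infty)$. The upper bounds all come from one supermartingale inequality for counts in dyadic intervals, and the lower bounds from Stirling's formula. No strong approximation, large deviation principle, oscillation theorem or blocking argument is used.

*AMS subject classifications.* Primary 60F15, 60F17; secondary 60G42, 62G30.

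*Key words and phrases.* Functional limit laws, empirical processes, quantile processes, increments, method of mixtures.

## 1. Introduction

Let $U_1,U_2,\dots$ be independent random variables, uniform on $(0,1)$. Write $N_n(I)=\#\{i\le n:U_i\in I\}$ and $F_n(t)=n^{-1}N_n((-\infty,t])$. The empirical quantile function is $V_n(t)=\inf\{u\ge0:F_n(u)\ge t\}$ for $0<t\le1$, extended by $0$ for $t\le0$ and by $V_n(1)$ for $t>1$. The empirical and quantile processes are $\alpha_n(t)=n^{1/2}(F_n(t)-t)$ and $\beta_n(t)=n^{1/2}(V_n(t)-t)$. For $0<a<1$ and $0\le t\le1-a$, their increment functions are

$$
\xi_n(a,t;s)=\alpha_n(t+sa)-\alpha_n(t),\qquad \zeta_n(a,t;s)=\beta_n(t+sa)-\beta_n(t),\qquad 0\le s\le1. \tag{1.1}
$$

The window lengths $0<a_n<1$ will be subject to some of the following conditions:

- (S.1) $a_n\downarrow0$ and $na_n\uparrow\infty$;
- (S.2) $\log(1/a_n)/\log\log n\to\infty$;
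- (S.3) $na_n/\log n\to\infty$;
- (S.4) $na_n/\log n\to c\in(0,\infty)$.

The first three are the Csörgő–Révész–Stute (CRS) conditions. Set $b_n=(2a_n\log(1/a_n))^{1/2}$, and let $\|\cdot\|$ be the supremum norm. Under the CRS conditions, Stute (1982) and Mason (1984) showed, for $\xi_n$ and $\zeta_n$ respectively, that

$$
\lim_{n\to\infty}\sup_t\|\xi_n(a_n,t;\cdot)\|/b_n=\lim_{n\to\infty}\sup_t\|\zeta_n(a_n,t;\cdot)\|/b_n=1\quad\text{a.s.} \tag{1.2}
$$

The boundary case (S.4) was studied by Mason, Shorack and Wellner (1983) and Mason (1984).

Deheuvels and Mason (1992), cited below as DM, obtained the corresponding functional laws of the iterated logarithm (LIL's). Under the CRS conditions the limit set is that of Strassen (1964). Under (S.4) there are two nonstandard limit sets, one for each process. Each theorem consists of an *outer law*, which says that all normalized increments are eventually close to the limit set, and an *inner law*, which says that each element of the set is eventually close to some increment.

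The proof of the Strassen-type law in DM uses the Komlós–Major–Tusnády approximation, large deviations for the Wiener process, both parts of (1.2), and a blocking argument. Their nonstandard laws use large deviations for the Poisson process and the oscillation theorems for the boundary case. Mason (2004) gave a second proof of the Strassen-type law for $\xi_n$, as a special case of a much more general multivariate theorem. It avoids strong approximation, but needs Talagrand's inequality, moment bounds under entropy conditions, Zaitsev's Gaussian approximation and a large deviation theorem of Arcones. Versions uniform in the bandwidth were obtained by Viallon (2007) and Varron (2008) and, in probability, by Deheuvels and Ouadah (2013).

Here we prove all three theorems of DM from two elementary lemmas. The first bounds the entropy of the counts in a few consecutive dyadic intervals, for all positions, scales and sample sizes at once. This entropy is, up to normalization, the functional that defines the limit set, evaluated at a polygonal interpolation of the process. The outer laws are therefore deterministic consequences of that lemma. The second lemma finds a window with prescribed counts and gives the inner laws. Apart from the strong law of large numbers and the Borel–Cantelli lemma, the only limit theorem we use is that a nonnegative supermartingale is almost surely bounded.

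The individual devices are known. Lemma 2.1 applies the method of mixtures of Ville (1939) and Robbins (1970). The closest result we know is that of Kaufmann and Koolen (2021), who bound sums of Kullback–Leibler divergences uniformly in time at an iterated-logarithm cost. Likelihood ratios of interval counts with a penalty depending on the scale appear in Rivera and Walther (2013). Polygonal approximation goes back to Strassen (1964), and the analogous law for Wiener increments to Révész (1979). Dyadic chaining is Lévy's argument for the modulus of continuity. From DM we keep the use of disjoint Poissonized windows, and the passage to quantiles by inversion and a Bahadur-type representation. Our cruder form of Poissonization is found in Mitzenmacher and Upfal (2005, Chapter 5). The contribution of this paper is the way these devices are combined.

Section 2 contains the two lemmas. Section 3 proves the Strassen-type law, and Section 4, which is independent of Section 3, proves the nonstandard laws. Section 5 gives two applications.

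## 2. Two lemmas on counts

Let $h(u)=u\log u-u+1$, with $h(0)=1$. For $x>0$ and $y\ge0$, put

$$
H(x,y)=xh(y/x)=y\log(y/x)-y+x=\sup_{\theta\in\mathbb R}\{\theta y-x(e^\theta-1)\}. \tag{2.1}
$$

Thus $H$ is nonnegative, convex and positively homogeneous, and $H(x,x)=0$. The inequalities $1-1/u\le\log u\le u-1$, used at $u=\sqrt{y/x}$ and $u=y/x$ respectively, give

$$
(\sqrt y-\sqrt x)^2\le H(x,y)\le (y-x)^2/x. \tag{2.2}
$$

By Taylor's formula,

$$
H(x,y)=(1+o(1))\frac{(y-x)^2}{2x}\quad\text{as }y/x\to1. \tag{2.3}
$$

A *cell of level* $r\ge1$ is an interval $((i-1)2^{-r},i2^{-r}]$ with $1\le i\le2^r$. A *run* is a set of consecutive cells of one level.

**Lemma 2.1.** *There is an event $\Omega_0$ of probability 1 on which the following holds for every sequence $\{a_n\}$ satisfying (S.2), every $m\ge1$ and every $\gamma>1$. For all large $n$,*

$$
\sum_{j=1}^kH\big(n2^{-r},N_n(I_j)\big)\le\gamma\log2^r \tag{2.4}
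$$

*whenever $1/n\le2^{-r}\le a_n$ and $I_1,\dots,I_k$ is a run of level $r$ with $k\le m$.*

**Proof.** Fix $k\ge1$ and a rational $\lambda>1$. Give the set $\Theta=\{0\}\cup\{\pm\lambda^p:p\in\mathbb Z\}$ the summable weights $w(0)=1$ and $w(\pm\lambda^p)=(1+|p|)^{-2}$. For a run $\mathbf I=(I_1,\dots,I_k)$ of level $r$ and $\boldsymbol\theta\in\Theta^k$, let

$$
M_n(\mathbf I,\boldsymbol\theta)=\exp\sum_{j=1}^k\big\{\theta_jN_n(I_j)-n2^{-r}(e^{\theta_j}-1)\big\}.
$$

This is a product of $n$ independent factors, one for each observation. Each factor has mean $(1+z)e^{-z}\le1$, where $z=2^{-r}\sum_j(e^{\theta_j}-1)$. There are at most $2^r$ runs of $k$ cells at level $r$. Hence

$$
M_n=\sum_{r\ge1}\ \sum_{\mathbf I\text{ of level }r}\ \sum_{\boldsymbol\theta\in\Theta^k}r^{-2}2^{-r}w(\theta_1)\cdots w(\theta_k)\,M_n(\mathbf I,\boldsymbol\theta)
$$

is a nonnegative supermartingale with $M_0<\infty$, and $M^*=\sup_nM_n$ is finite a.s. Let $\Omega_0$ be the event that $M^*<\infty$ for all $k$ and $\lambda$, and that the $U_i$ are distinct points of $(0,1)$. No term of $M_n$ exceeds $M^*$, so for all $n$, $\mathbf I$ and $\boldsymbol\theta$,

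$$
\sum_j\big\{\theta_jN_n(I_j)-n2^{-r}(e^{\theta_j}-1)\big\}\le\log2^r+2\log r+\sum_j\log\frac1{w(\theta_j)}+\log M^*. \tag{2.5}
$$

Now let $2^r\le n$, $x=n2^{-r}$ and $y=N_n(I_j)$. We claim that some $\theta\in\Theta$ satisfies

$$
\theta y-x(e^\theta-1)\ge H(x,y)/\lambda\qquad\text{and}\qquad\log(1/w(\theta))=O(\log\log n),
$$

where the implied constant depends only on $\lambda$. If $y=x$, take $\theta=0$. If $y=0$, take a fixed $\theta\in\Theta$ with $1-e^\theta\ge1/\lambda$.

In the remaining case, $y/x$ is a multiple of $1/n$ in $[1/n,n]$ other than 1. The maximizer $\theta^*=\log(y/x)$ in (2.1) then satisfies $1/(2n)\le|\theta^*|\le\log n$. Choose $\theta=\pm\lambda^p$ with $1/\lambda\le\theta/\theta^*\le1$, so that $|p|=O(\log n)$. The function maximized in (2.1) is concave and vanishes at 0, so its value at $\theta$ is at least $H(x,y)/\lambda$. This proves the claim.

With these choices of $\theta_j$, and since $r=O(\log n)$, (2.5) bounds the left side of (2.4) by $\lambda\log2^r+O(\log\log n)$. If $2^{-r}\le a_n$, the last term is $o(\log2^r)$, uniformly in $r$, by (S.2). It remains to take $\lambda<\gamma$ and $k=1,\dots,m$. □

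We mostly use Lemma 2.1 at one level. Assume (S.2) and $na_n\to\infty$, and fix an integer $q\ge1$. Define $L_n$, $r=r_n$ and $\mu=\mu_n$ by

$$
L_n=\log(1/a_n),\qquad\frac{a_n}{2q}<2^{-r}\le\frac{a_n}q,\qquad\mu=n2^{-r}. \tag{2.6}
$$

An interval of length $a_n$ overlaps at most $2q+1$ cells of level $r$, and $\log2^r\sim L_n$. On $\Omega_0$ we have, for each fixed $m$,

$$
\sum_jH(\mu,N_n(I_j))\le(1+o(1))L_n, \tag{2.7}
$$

uniformly over runs of at most $m$ cells of level $r$.

**Lemma 2.2.** *Fix $m\ge1$. For each large $n$, let $I_{n,1},\dots,I_{n,m}$ be nonrandom intervals of positive length which partition $(0,A_n]$. Let $y_{n,1},\dots,y_{n,m}$ be constants, each tending to infinity. Suppose that $\{A_n\}$ satisfies (S.2) and that*

$$
\limsup_{n\to\infty}\frac1{\log(1/A_n)}\sum_{j=1}^mH(n|I_{n,j}|,y_{n,j})<1. \tag{2.8}
$$

*Then, almost surely for all large $n$, there is a $t\in[0,\frac12-A_n]$ such that*

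$$
|N_n(t+I_{n,j})-y_{n,j}|\le y_{n,j}^{1/2},\qquad j=1,\dots,m. \tag{2.9}
$$

**Proof.** Let $\Pi$ be Poisson with mean $x$, and let $y\ge4$. Since $k!\le e\sqrt k\,(k/e)^k$,

$$
P(\Pi=k)\ge e^{-H(x,k)}/(e\sqrt k),\qquad k\ge1. \tag{2.10}
$$

At least $\sqrt y/2$ integers $k$ satisfy both $|k-y|\le\sqrt y$ and $(k-y)\log(y/x)\le0$. For each of them, $1\le k\le2y$ and, by (2.2),

$$
H(x,k)=H(x,y)+(k-y)\log(y/x)+H(y,k)\le H(x,y)+1.
$$

Summing (2.10) over these $k$ gives $P(|\Pi-y|\le\sqrt y)\ge e^{-H(x,y)-4}$.

Replace the sample by a Poisson process of rate $n$ on $(0,1)$. By the last bound and (2.8), there is a $\rho<1$ such that, for large $n$, each given $t$ satisfies (2.9) with probability at least $A_n^\rho$. For $t=iA_n$ with $0\le i<\lfloor1/(2A_n)\rfloor$, these events are independent. By (S.2), the probability that they all fail is eventually at most

$$
\exp\big(-A_n^\rho\lfloor1/(2A_n)\rfloor\big)\le\exp\big(-(\log n)^2\big).
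$$

The sample is distributed as the Poisson process conditioned to have $n$ points. By (2.10), the conditioning event has probability at least $1/(e\sqrt n)$. For the sample, the failure probability is therefore at most $e\sqrt n\exp(-(\log n)^2)$. This is summable, and the Borel–Cantelli lemma applies. □

## 3. Strassen-type functional LIL's for the increments

Let $\mathbb S$ be the set of absolutely continuous $f$ on $[0,1]$ with $f(0)=0$ and $\int_0^1\dot f^2\le1$. By Schwarz's inequality,

$$
|f(s)-f(s')|\le|s-s'|^{1/2}\quad\text{for }f\in\mathbb S. \tag{3.1}
$$

Write $\operatorname{dist}(f,A)=\inf_{g\in A}\|f-g\|$, and set

$$
X_{n,t}=\xi_n(a_n,t;\cdot)/b_n,\qquad Y_{n,t}=\zeta_n(a_n,t;\cdot)/b_n.
$$

The following is Theorem 3.1 of DM, without their assumption (S.1).

**Theorem 3.1.** *Assume (S.2) and (S.3). Then, almost surely,*

$$
\sup_{0\le t\le1-a_n}\operatorname{dist}(X_{n,t},\mathbb S)\to0\qquad\text{and}\qquad\sup_{0\le t\le1-a_n}\operatorname{dist}(Y_{n,t},\mathbb S)\to0. \tag{3.2}
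$$

*Moreover, for each $f\in\mathbb S$, almost surely,*

$$
\inf_{0\le t\le1-a_n}\|X_{n,t}-f\|\to0\qquad\text{and}\qquad\inf_{0\le t\le1-a_n}\|Y_{n,t}-f\|\to0. \tag{3.3}
$$

We prove three lemmas first. They assume (S.2) and (S.3) and hold at every point of $\Omega_0$.

Let $Z_n(u)=n(F_n(u)-u)$ on $[0,1]$, and let $Z_n=0$ elsewhere. Put $\sigma_n=(2na_nL_n)^{1/2}$. Then

$$
X_{n,t}(s)=\big(Z_n(t+sa_n)-Z_n(t)\big)/\sigma_n,
$$

and we use this formula to define $X_{n,t}$ for all real $t$. Since $L_n\to\infty$ and eventually $L_n\le\log n$, (S.3) gives

$$
(na_n)^{1/2}=o(\sigma_n)\qquad\text{and}\qquad\sigma_n=o(na_n). \tag{3.4}
$$

With $q$ and $r$ as in (2.6), let $\bar Z_n$ agree with $Z_n$ at the multiples of $2^{-r}$ and be linear in between.

**Lemma 3.1.** *For all large $n$, we have $\sup_u|Z_n(u)-\bar Z_n(u)|\le17\sigma_n/\sqrt q$.*

**Proof.** Put $e_k=(nk2^{-k})^{1/2}$, and let $R$ be the largest integer with $R2^R\le n$. By (S.3), $\mu/r\to\infty$, so $r\le R$ for large $n$.

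Let $I$ be a cell of level $k$ with $r\le k\le R$, and write $x=n2^{-k}$ and $y=N_n(I)$. Lemma 2.1 with $m=1$ and $\gamma=1/\log2$, together with (2.2), gives $(\sqrt y-\sqrt x)^2\le k\le x$. Hence

$$
\big|N_n(I)-n|I|\big|\le3\sqrt{kx}=3e_k. \tag{3.5}
$$

For $0\le u<1$, set $u_k=2^{-k}\lfloor2^ku\rfloor$. Each interval $(u_{k-1},u_k]$ is empty or is a cell of level $k$. Therefore

$$
|\bar Z_n(u)-Z_n(u_r)|+|Z_n(u_R)-Z_n(u_r)|\le3\sum_{k=r}^Re_k.
$$

The interval $(u_R,u]$ lies in a cell $I$ of level $R$. The maximality of $R$ gives $n|I|\le4R$, that is, $n|I|\le2e_R$. So, by (3.5),

$$
|Z_n(u)-Z_n(u_R)|\le\max\{N_n(I),n|I|\}\le5e_R.
$$

Since $e_{k+1}\le\frac34e_k$ for $k\ge8$, the two bounds add up to at most $17e_r$. Finally, $e_r^2\le rna_n/q$ and $r\sim L_n/\log2$, so $e_r^2\le\sigma_n^2/q$ for large $n$. □

**Lemma 3.2.** *We have $\sup_{t\in\mathbb R}\operatorname{dist}(X_{n,t},\mathbb S)\to0$.*

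**Proof.** Let $f(s)=(\bar Z_n(t+sa_n)-\bar Z_n(t))/\sigma_n$. Let $y_j$ be the counts of the cells of level $r$ that overlap $[t,t+a_n]$. There are at most $2q+1$ of them. By (3.5), $|y_j/\mu-1|\le3(r/\mu)^{1/2}\to0$. Hence (2.3) and (2.7) give, uniformly in $t$,

$$
\int_0^1\dot f^2\le\frac{a_n}{\sigma_n^2}\sum_j\frac{(y_j-\mu)^2}{2^{-r}}=\frac1{L_n}\sum_j\frac{(y_j-\mu)^2}{2\mu}=\frac{1+o(1)}{L_n}\sum_jH(\mu,y_j)\le1+o(1).
$$

Dividing $f$ by a factor $1+o(1)$ puts it in $\mathbb S$. By Lemma 3.1, it follows that $\operatorname{dist}(X_{n,t},\mathbb S)\le34/\sqrt q+o(1)$, uniformly in $t$. Let $q\to\infty$. □

Lemma 3.2 and (3.1) imply that, for $0<\delta\le1$,

$$
\limsup_{n\to\infty}\ \sup_{|u-v|\le\delta a_n}|Z_n(u)-Z_n(v)|/\sigma_n\le\sqrt\delta. \tag{3.6}
$$

In particular, a shift of $o(a_n)$ in the argument changes $Z_n$ by $o(\sigma_n)$, uniformly. Also, by (3.4) and (3.6),

$$
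N_n((u,v])=n(v-u)+o(na_n)\quad\text{uniformly over }0\le u\le v\le1\text{ with }v-u\le2a_n. \tag{3.7}
$$

**Lemma 3.3.** *We have $\sup_{0\le t\le1-a_n}\|Y_{n,t}+X_{n,V_n(t)}\|\to0$.*

**Proof.** Let $u=V_n(t)$ and $v=V_n(t+sa_n)$. All estimates below are uniform in $s$ and $t$. The observations are distinct, so $0\le nF_n(V_n(w))-nw<1$ for $0\le w\le1$. Consequently

$$
|N_n((u,v])-nsa_n|\le1. \tag{3.8}
$$

By (3.7), every subinterval of $[0,1]$ of length $2a_n$ eventually holds more than $na_n+1$ observations. Thus $v-u\le2a_n$, and (3.7) and (3.8) then give $v=u+sa_n+o(a_n)$. Using (3.8) and then (3.6), we get

$$
\sigma_nY_{n,t}(s)=n(v-u)-nsa_n=-\big(Z_n(v)-Z_n(u)\big)+O(1)=-\sigma_nX_{n,u}(s)+o(\sigma_n).\qquad\square
$$

**Proof of Theorem 3.1.** Since $\mathbb S=-\mathbb S$, Lemmas 3.2 and 3.3 give (3.2).

For (3.3) it suffices to treat $f$ with $\int_0^1\dot f^2<1$, because such functions are dense in $\mathbb S$. Fix $m$ and put $d_j=f(j/m)-f((j-1)/m)$. Cut $(0,a_n]$ into $m$ equal intervals, and let $y_{n,j}=na_n/m+\sigma_nd_j$. By (2.3), (3.4) and Schwarz's inequality,

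$$
\frac1{L_n}\sum_{j=1}^mH(na_n/m,y_{n,j})\to m\sum_{j=1}^md_j^2\le\int_0^1\dot f^2<1.
$$

Lemma 2.2 provides, almost surely for large $n$, points $t_n\in[0,\frac12-a_n]$ satisfying (2.9). Since $y_{n,j}^{1/2}=o(\sigma_n)$, we have $X_{n,t_n}(j/m)\to f(j/m)$ for each $j$. By (3.1) and (3.6),

$$
\limsup_{n\to\infty}\|X_{n,t_n}-f\|\le2/\sqrt m.
$$

Now let $\bar t_n=F_n(t_n)$. As $F_n(\frac12)\to\frac12$ a.s., eventually $\bar t_n\le1-a_n$. We have $V_n(\bar t_n)\le t_n$, and the interval $(V_n(\bar t_n),t_n]$ holds no observation. By (3.7), its length is $o(a_n)$. Lemma 3.3 and (3.6) now give

$$
\limsup_{n\to\infty}\|Y_{n,\bar t_n}+f\|\le2/\sqrt m.
$$

Letting $m\to\infty$, and using $\mathbb S=-\mathbb S$ once more, we obtain (3.3). □

## 4. Nonstandard functional LIL's for the increments

In this section (S.4) is in force. Then (S.2) holds, $L_n\sim\log n$, and $c_n:=na_n/\log n\to c$. For $0\le t\le1-a_n$ and $0\le s\le1$, let

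$$
\eta_{n,t}(s)=\frac n{\log n}\big(F_n(t+sa_n)-F_n(t)\big),\qquad v_{n,t}(s)=\frac n{\log n}\big(V_n(t+sa_n)-V_n(t)\big). \tag{4.1}
$$

Extend each function by 0 for $s<0$, and for $s>1$ by the right limit of its formula at $s=1$. They are then distribution functions of finite measures on $[0,1]$, the first right-continuous and the second left-continuous. The norm $\|\cdot\|$ is now taken over $\mathbb R$. It dominates the Lévy metric

$$
d_L(f,g)=\inf\{\varepsilon\ge0:f(s-\varepsilon)-\varepsilon\le g(s)\le f(s+\varepsilon)+\varepsilon\text{ for all }s\}.
$$

Let $l(u)=u-1-\log u$, with $l(0)=\infty$, and set $H(0,y)=\infty$ for $y>0$. Consider an absolutely continuous distribution function $f$ of a finite measure on $[0,1]$, and a left-continuous one $g$, with singular part $g_S$ and Lebesgue derivative $\dot g$. Define

$$
\begin{aligned}
J_c(f)&=c\int_0^1h(\dot f/c)=\int_0^1H(c,\dot f),\\
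K_c(g)&=g_S(1+)+c\int_0^1l(\dot g/c)=g_S(1+)+\int_0^1H(\dot g,c).
\end{aligned} \tag{4.2}
$$

The limit sets are $\Delta_c=\{f:J_c(f)\le1\}$ and $\Gamma_c=\{g:K_c(g)\le1\}$. Both functionals are convex and vanish at the function $\varphi_c$ given by $\varphi_c(s)=cs$ on $[0,1]$.

The next two results are Theorems 2.1 and 2.2 of DM. The outer law in Theorem 4.2 is obtained in the supremum norm, whereas DM state it in the Lévy metric. In both theorems $t$ ranges over $[0,1-a_n]$.

**Theorem 4.1.** *Assume (S.4). Then $\sup_t\operatorname{dist}(\eta_{n,t},\Delta_c)\to0$ a.s. Moreover, for each $f\in\Delta_c$, $\inf_t\|\eta_{n,t}-f\|\to0$ a.s.*

**Theorem 4.2.** *Assume (S.4). Then $\sup_t\operatorname{dist}(v_{n,t},\Gamma_c)\to0$ a.s. Moreover, for each $g\in\Gamma_c$, $\inf_td_L(v_{n,t},g)\to0$ a.s.*

We need one lemma on the functionals (4.2).

**Lemma 4.1.** (a) *Partition $[0,1]$ into $m$ intervals of length $1/m$, and let $d_1,\dots,d_m$ be their masses under $df$, respectively $dg$. Then*

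$$
\sum_jH(c/m,d_j)\le J_c(f),\qquad\text{respectively}\qquad\sum_jH(d_j,c/m)\le K_c(g).
$$

(b) *If $J_{c_n}(f_n)\le1+o(1)$, then $\operatorname{dist}(f_n,\Delta_c)\to0$. If $K_{c_n}(g_n)\le1+o(1)$, then $\operatorname{dist}(g_n,\Gamma_c)\to0$.*

**Proof.** The first bound in (a) is Jensen's inequality. For the second, apply Jensen's inequality to the absolutely continuous part of $dg$. Since $\partial H/\partial x=1-y/x\le1$, adding the singular mass raises the sum by at most $g_S(1+)$.

For (b), part (a) with $m=1$ and (2.2) show that $\|f_n\|$ is bounded. By homogeneity, $f_n^*=(c/c_n)f_n$ satisfies $J_c(f_n^*)\le1+o(1)$. Let $\lambda_n=1/\max\{1,J_c(f_n^*)\}$, so that $\lambda_n\to1$. By convexity, $\lambda_nf_n^*+(1-\lambda_n)\varphi_c$ belongs to $\Delta_c$, and its distance from $f_n$ tends to 0. The same argument applies to $g_n$. □

Fix $q\ge2$, and let $r$ and $\mu$ be as in (2.6). In the rest of this section all cells have level $r$. Let $P_n$ agree with $F_n$ at the multiples of $2^{-r}$ and be linear in between.

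**Proof of Theorem 4.1.** *Outer law.* Work on $\Omega_0$. Define $f$ as $\eta_{n,t}$, with $P_n$ in place of $F_n$. A cell with count $y$ corresponds to an interval of values of $s$ of length at most $\mu/(c_n\log n)$, on which $\dot f=c_ny/\mu$. It contributes at most $H(\mu,y)/\log n$ to $J_{c_n}(f)$. By (2.7), $J_{c_n}(f)\le1+o(1)$, and by Lemma 4.1(b), $\operatorname{dist}(f,\Delta_c)\to0$, uniformly in $t$.

Taking $\theta=\log q$ in (2.1) gives $H(\mu,y)\ge y\log q-na_n$. By (2.7), every cell count is eventually at most $(c+2)\log n/\log q$. Hence $\|\eta_{n,t}-f\|\le2(c+2)/\log q$. Let $q\to\infty$.

*Inner law.* Replacing $f$ by $\lambda f+(1-\lambda)\varphi_c$ with $\lambda<1$ close to 1, we may assume that $J_c(f)<1$ and that $f$ is strictly increasing on $[0,1]$. Fix $m$, and take $d_j$ as in Lemma 4.1(a). Cut $(0,a_n]$ into $m$ equal intervals, and put $y_{n,j}=d_j\log n$. The ratio in (2.8) tends to $\sum_jH(c/m,d_j)<1$.

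Lemma 2.2 gives points $t_n$ with $\eta_{n,t_n}(j/m)\to f(j/m)$ a.s. for each $j$. By monotonicity, $\limsup_n\|\eta_{n,t_n}-f\|\le\max_jd_j$. This bound tends to 0 as $m\to\infty$. □

**Proof of Theorem 4.2.** *Outer law.* Work on $\Omega_0$. Define $Q_n$ from $P_n$ as $V_n$ was defined from $F_n$. For $0<w\le1$, both $Q_n(w)$ and $V_n(w)$ lie in the first cell at whose right endpoint $F_n\ge w$. Hence $\|Q_n-V_n\|\le2^{-r}$. Define $g$ as $v_{n,t}$, with $Q_n$ in place of $V_n$. Then

$$
\|v_{n,t}-g\|\le2\mu/\log n\le2c_n/q. \tag{4.3}
$$

Call $[F_n(u),F_n(u')]$ the *image* of the cell $(u,u']$. The measure $dQ_n$ is a sum of contributions from the cells, each carried by the image of the cell. We distinguish two cases according to the count $y$ of the cell.

- If $y>0$, then $Q_n$ has slope $\mu/y$ on the image. Thus $\dot g=c_n\mu/y$ on an interval of values of $s$ of length at most $y/(c_n\log n)$.
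- If $y=0$, the image is a point. The cell adds at most $\mu/\log n=H(\mu,0)/\log n$ to the jumps of $g$.

In both cases the cell contributes at most $H(\mu,y)/\log n$ to $K_{c_n}(g)$. Only cells whose image meets $[t,t+a_n]$ contribute, and they form a run.

We show that this run has bounded length. Apart from the first and the last, its cells have images contained in $[t,t+a_n]$. These interior cells therefore hold at most $na_n$ observations in all. Taking $\theta=-\log2$ in (2.1) gives $H(\mu,y)\ge\mu/2-y$. If there were at least $m$ interior cells, (2.7) applied to $m$ consecutive ones would give

$$
\Big(\frac m{4q}-1\Big)na_n\le\frac{m\mu}2-na_n\le(1+o(1))\log n.
$$

For a fixed $m>4q(1+1/c)$, this fails for large $n$. The run thus has at most $m+1$ cells.

By (2.7) again, $K_{c_n}(g)\le1+o(1)$ uniformly in $t$. Lemma 4.1(b) and (4.3) give the outer law on letting $q\to\infty$.

*Inner law.* Given $g\in\Gamma_c$ and $k\ge1$, let $g^*$ be the polygon with values $g(j/k)$ at $j/k$ for $0\le j<k$, and $g(1+)$ at 1. Then $d_L(g,g^*)\le1/k$, and $K_c(g^*)\le1$ by Lemma 4.1(a). After mixing $g^*$ with $\varphi_c$, we may therefore assume that $g$ is continuous and strictly increasing on $[0,1]$, with $K_c(g)<1$.

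Fix $m$, and take $d_1,\dots,d_m$ as in Lemma 4.1(a). Add $d_0=d_{m+1}=c/m$, and let $d=\max_{0\le j\le m+1}d_j$. Apply Lemma 2.2 to $m+2$ consecutive intervals of lengths $d_jn^{-1}\log n$, with $y_{n,j}=(c/m)\log n$. Here $\log(1/A_n)\sim\log n$, and the two added intervals contribute nothing to the sum in (2.8). The ratio in (2.8) thus tends to $\sum_{j=1}^mH(d_j,c/m)<1$.

Almost surely for large $n$, we obtain points $u_{-1}<u_0<\dots<u_{m+1}$ in $[0,\frac12]$ with $u_j-u_{j-1}=d_jn^{-1}\log n$. With $\hat t=F_n(u_0)$, they satisfy

$$
F_n(u_j)=\hat t+(j/m+o(1))a_n,\qquad-1\le j\le m+1.
$$

If $(j-1)/m\le s\le j/m$ with $1\le j\le m$, then for large $n$,

$$
F_n(u_{j-2})<\hat t+sa_n<F_n(u_{j+1}).
$$

In particular $\hat t\le1-a_n$. Moreover, $V_n(\hat t+sa_n)$ and its right limit lie in $[u_{j-2},u_{j+1}]$, while $u_0+g(s)n^{-1}\log n$ lies in $[u_{j-1},u_j]$. They differ by at most $2dn^{-1}\log n$. Using this at $s$ and at 0 gives $\|v_{n,\hat t}-g\|\le4d$. Since $d\to0$ as $m\to\infty$, the proof is complete. □

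## 5. Applications

### 5.1. Oscillation moduli

The largest norm in $\mathbb S$ is 1, and it is attained at $f(s)=s$. Theorem 3.1 therefore gives both limits in (1.2) under (S.2) and (S.3) alone. In DM these limits are inputs to the proof of the functional law. Here they are consequences of it.

### 5.2. Uniformity in the bandwidth

The event $\Omega_0$ does not depend on $\{a_n\}$. The outer law in Theorem 3.1 is therefore automatically uniform in the window length.

**Corollary 5.1.** *Let $0<a_n'\le a_n''<1$, where $\{a_n'\}$ satisfies (S.3) and $\{a_n''\}$ satisfies (S.2). Then, almost surely,*

$$
\sup_{a_n'\le a\le a_n''}\ \sup_{0\le t\le1-a}\operatorname{dist}\Big(\frac{\xi_n(a,t;\cdot)}{(2a\log(1/a))^{1/2}},\mathbb S\Big)\to0,
$$

*and the same holds with $\zeta_n$ in place of $\xi_n$.*

**Proof.** If either assertion failed at a point of $\Omega_0$, we could choose $a_n\in[a_n',a_n'']$ for which (3.2) fails at that point. This sequence satisfies (S.2) and (S.3). But Lemmas 3.2 and 3.3 prove (3.2) for every such sequence at every point of $\Omega_0$. □

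For $\xi_n$, with monotone bounds $a_n'$ and $a_n''$, results of this kind are due to Viallon (2007) and Varron (2008). For $\zeta_n$, Viallon imposes a further condition, his (H.4), and suggests that it is unnecessary. Corollary 5.1 confirms this for the outer law in the uniform case.

### 5.3. Conclusion

The supermartingale in Lemma 2.1 already sums over all positions, scales and values of $\theta$, and is bounded in $n$. This is why no blocking in $n$ and no monotonicity of $a_n$ are needed. The sum over positions costs $\log(1/a_n)$, which fixes the size of the limit sets. The other sums cost $O(\log\log n)$, which (S.2) makes negligible. The three limit sets then arise from the single function $H(x,y)$: its quadratic approximation gives $\mathbb S$, its dependence on $y$ gives $\Delta_c$, and its dependence on $x$ gives $\Gamma_c$.
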